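# Certifying Error Floors Beyond Exhaustive Search for LDPC Codes of Near-Linear Stopping Distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under iterative decoding on binary erasure channels (BECs), the order of the error floor of a low-density parity-check (LDPC) code is its stopping distance $s$. In polynomial time, exhaustive search is guaranteed to certify only an order $O(\log n)$. We give a deterministic polynomial-time narrowing search that certifies order $\Omega(\log^2 n/(\log\log n)^4)$ on *every* bounded-degree Tanner graph with linear $s$, and a superlogarithmic order whenever $s\ge n^{1-o(1)}$. For these codes it gives superpolynomially small upper bounds on the bit and frame error rates at each fixed erasure probability below $1/(d_c-1)$. For regular codes with $3\le d_v<d_c$ and sufficiently large constant girth, any fixed erasure probability below the density evolution threshold is allowed. Under the randomized exponential time hypothesis, the condition on $s$ cannot be weakened to $s>n^{1-\delta}$ for any fixed $\delta\in(0,1)$. Below the threshold, every deterministic polynomial-time upper bound stays above an inverse polynomial on infinitely many such regular codes whose true frame error rate is at most $\exp(-n^{1-\delta})$. All results are asymptotic.

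## I. Introduction

A designer who needs an error rate too small to simulate has to prove that the chosen code attains it. Wang, Kulkarni, and Poor [1] treated this problem on BECs by a narrowing search for stopping sets, which yields upper bounds on the bit error rate (BER) and the frame error rate (FER). Exhaustive searches were developed further in [2], [3]. For bounded degrees, branching excludes all stopping sets of size at most $t$ in time $2^{O(t)}n^{O(1)}$. Its polynomial-time guarantee therefore ends at $t=O(\log n)$. This corresponds to an inverse polynomial error rate, which is also the reach of Monte-Carlo simulation.

We ask whether an efficient method can pass this point on every good code, with no assumption on how the code was constructed. Computing the stopping distance is NP-hard [4]. Approximating it is NP-hard within a logarithmic factor [5], and quasi-NP-hard within $2^{(\log n)^{1-\eta}}$ [6]. See [7] for the minimum distance of regular codes. These results do not answer the question, because a useful certificate may fall far short of the true distance.

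We show that the answer changes at stopping distance $n^{1-o(1)}$.

- For bounded degrees and $s\ge n^{1-o(1)}$, a superlogarithmic order can always be certified in deterministic polynomial time. For linear $s$ the certified order is $(\log n)^{2-o(1)}$ (Theorem 1 and Corollary 1). Theorem 2 converts this into BER and FER bounds in the ranges stated in the abstract.
- For bounded degrees, the same algorithm approximates a minimum stopping set within $O(n(\log\log n)^4/\log^2 n)$ (Corollary 2). The best earlier ratio known to us is the $O(n/\log n)$ of exhaustive search.
- Under the randomized exponential time hypothesis, no polynomial-time method certifies a superlogarithmic order on all codes with $s>n^{1-\delta}$, for any fixed $\delta\in(0,1)$. This holds already for regular codes with $3\le d_v<d_c$ and any fixed lower bound on the girth (Theorem 3).

Several ingredients are borrowed. Narrowing, pivoting, and hardwired boundaries come from [1], and relaxing and merging product terms comes from [8]. Our rule for merging uses spread families, as in the robust sunflower arguments of [9], [10]. We decompose stopping sets by region growing [11]. Related separators for graphs of slow growth appear in [12]. The hardness proof adapts Marx's use of hashing in monotone circuits [13], and amplifies a gap by dispersers and self-composition as in [14], [15]. See [16] for recent work on parameterized gaps for monotone circuits.

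The main new step is to let all bits share one sparse set of boundary nodes. The search can then skip the decisions that have too many alternatives.

## II. Stopping Sets with Hardwired Boundaries

Consider a Tanner graph with a set $V$ of $n$ variable nodes. Variable and check degrees are at most the constants $d_v$ and $d_c\ge2$. Logarithms are binary.

A *stopping set* is a set $S\subseteq V$ such that no check has exactly one neighbor in $S$. Iterative decoding fails on bit $x$ exactly when some stopping set containing $x$ is erased. Let $s_x$ be the least size of a stopping set containing $x$, with $s_x=\infty$ if there is none, and let $s=\min_x s_x$. At erasure probability $\epsilon$, write $p_x(\epsilon)$ for the BER of $x$ and $p(\epsilon)$ for the FER. Their orders at $\epsilon=0$ are $s_x$ and $s$.

Two variable nodes are *adjacent* if they share a check. Distance and connectivity refer to this adjacency unless stated otherwise. Its degree is at most $\Delta=\max\{2,d_v(d_c-1)\}$, so a ball of radius $R$ has at most $2\Delta^R$ nodes. A given node lies in at most $\Delta^{2m}$ connected sets of size at most $m$, since each is traced by a walk of length less than $2m$. Let $N(P)$ be the set of nodes outside $P$ that are adjacent to $P$.

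We say that $P$ is *closed given* $D$ if every check with a neighbor in $P$ has at least two neighbors in $P\cup D$. In the Boolean language of [1], the nodes of $D$ are hardwired to $1$. For example, take the checks $\{1,2,3\}$, $\{2,4,6\}$, $\{3,4,5\}$, $\{1,5,6\}$ of [1, Fig. 1]. Then $\{2,3\}$ is closed given $\{4\}$, and $\{4\}$ is closed given $\{2,3\}$. Their union is a stopping set.

The definition gives two facts.

*Observation 1:* Suppose each $P_i$ is closed given $D_i$, and let $P=\bigcup_iP_i$. If every $D_i\subseteq P\cup D$, then $P$ is closed given $D$.

*Observation 2:* If $S$ is a stopping set and $P\subseteq S$, then $P$ is closed given $N(P)\cap S$. In particular, the components of $S$ are stopping sets.

## III. A Narrowing Search Based on Shared Boundaries

Let $\ell=\log n$, and let $j_0$ be a sufficiently large constant depending only on $\Delta$. An integer $j$ is *admissible* if
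$$j\ge j_0\quad\text{and}\quad 2^j\le \ell/(\log\ell)^2.$$
Admissibility forces $n$ to be large. Fix such a $j$, and set
$$m=\lceil\ell\rceil,\quad w=\lfloor 2^j/j\rfloor,\quad k=(\Delta+3)2^j,\quad \theta=2^{\lceil \ell/2^j\rceil},\quad q=\theta^{-4}.$$
These parameters satisfy
$$w\le k\le\ell,\qquad mk^j\le \ell^{\log\ell}\le\theta,\qquad \theta^{2^j}\le n^2,\qquad \theta^{16}\le n. \tag{1}$$
Implied constants in this section depend only on $\Delta$.

The search maintains a set $W\subseteq V$ of nodes not yet excluded, and uses a sparse set $H\subseteq V$ specified below. For each $x\in W$ it builds families
$$\mathcal F_0(x)\subseteq\mathcal F_1(x)\subseteq\dots\subseteq\mathcal F_j(x)$$
of possible boundaries. Every member is a subset of $W$ of size at most $k$.

### A. Rule 0 – Small Pieces

A set $D\subseteq W$ with $|D|\le k$ belongs to $\mathcal F_0(x)$ if there is a connected set $P\ni x$ such that

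- $|P|\le m$ and $D\subseteq N(P)$, and
- $P$ is closed given $D\cup(H\cap W)$.

There are at most $\Delta^{2m}2^{\Delta m}=n^{O(1)}$ pairs $(P,D)$ to examine.

### B. Rule 1 – Merging

Let $\mathcal A$ be a family of subsets of $W$, each of size at most $k$. Call $\mathcal A$ *spread* if it is nonempty and every nonempty set $K$ is contained in fewer than $q^{|K|}|\mathcal A|$ of its members. For instance, $\{\emptyset\}$ is spread.

> While $\mathcal A$ is nonempty and not spread, choose a nonempty $K$ contained in at least $q^{|K|}|\mathcal A|$ members. List $K$ and delete those members. If a spread subfamily remains, return it. Otherwise return the list, which we call a *cover*.

Only subsets of members need to be tried as $K$. Since $2^k\le n$, the rule takes time polynomial in $n$ and $|\mathcal A|$.

**Lemma 1.**

(a) If Rule 1 returns a cover, then every member of the original family contains a listed set, and $\sum_K q^{|K|}\le\ell^2$.

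(b) Given $M\ge1$ spread families, one can find a set $Y\subseteq W$ that contains a member of each and satisfies $|Y|\le20kqn(1+\log M)$. The construction is deterministic and polynomial in $n$ and the total size of the families.

*Proof:* (a) A member is deleted only when it contains a listed set. Each $q^{|K|}$ is at most the fraction of the current family deleted at that step. These fractions sum to at most the harmonic number of the original family size. That number is at most $1+k\ln(n+1)\le\ell^2$.

(b) Put each node of $W$ into $Y$ independently with probability $\rho=10kq<1$. For a spread family $\mathcal A$, let
$$\xi_{\mathcal A}=\frac1{|\mathcal A|}\sum_{A\in\mathcal A}\rho^{-|A|}\,\mathbf 1\{A\subseteq Y\}.$$
Its mean is $1$. For independent uniform members $A,A'$ of $\mathcal A$,
$$\mathsf E\{\xi_{\mathcal A}^2\}=\mathsf E\{\rho^{-|A\cap A'|}\}\le \mathsf E\Big\{\sum_{K\subseteq A}(q/\rho)^{|K|}\Big\}\le\Big(1+\frac1{10k}\Big)^k<\frac98 .$$
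Hence
$$\Phi=\frac1M\sum_{\mathcal A}(\xi_{\mathcal A}-1)^2+\frac{|Y|}{4\rho n}$$
has mean less than $1/2$. Its conditional expectations can be computed by summing over members and pairs of members. Fixing the nodes one at a time therefore produces a set $Y$ with $\Phi<1/2$.

This set has at most $2\rho n$ nodes, and $\xi_{\mathcal A}=0$ for fewer than half of the families. Repeat on those families, and take the union of the sets obtained. ∎

### C. Rule 2 – Pivoting on a Cover

For $i\ge1$, initialize $\mathcal F_i(x)=\mathcal F_{i-1}(x)$ and explore a tree of states $(X,D)$, starting from $(\{x\},\emptyset)$. The set $X$ holds the nodes to be closed at this level, and $D$ holds the nodes left hardwired.

At a state $(X,D)$, apply Rule 1, for every $y\in X$, to
$$\{D'\setminus(X\cup D):D'\in\mathcal F_{i-1}(y)\}. \tag{2}$$

- If every application returns a spread family, add $D$ to $\mathcal F_i(x)$, and *record* $X$ and these spread families. The state has no children.
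- Otherwise choose one returned cover. For every $K$ in it and every partition $K=K'\cup K''$, with empty parts allowed, create the child $(X\cup K',D\cup K'')$ if it has at most $k$ nodes in total.

Give a state the weight $(q/(2\ell^2))^{|X\cup D|-1}$. Each listed $K$ is nonempty and disjoint from $X\cup D$. By Lemma 1(a), the total weight of the children is at most the weight of their parent. There are at most $k$ generations, so by (1) the number of states is at most
$$k(2\ell^2/q)^k\le k\theta^{5k}=n^{O(1)}. \tag{3}$$
This bound does not depend on the sizes of the families at the previous level.

### D. The Algorithm

Define a collection $\mathcal H$ of sparse sets as follows. Choose $0\le h\le w$ and integers $R_1,\dots,R_h\ge0$ with $\Delta^{\sum_iR_i}\le n^{1/4}$. For each $i$, cut $V$ in index order into
$$L_i=2\Delta^{R_i}\theta^4\le n$$
blocks of size at most $2n/L_i$, and choose one block. Let $H$ be the union over $i$ of the nodes within distance $R_i$ of the $i$th chosen block. The collection $\mathcal H$ consists of all sets obtained this way.

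There are $2^{O(\ell)}$ sequences of radii, and each allows at most $n^{1/4}(2\theta^4)^w$ choices of blocks. Thus
$$|\mathcal H|=n^{O(1)},\qquad |H|\le 2wn/\theta^4\le n/\theta^3. \tag{4}$$

> **Algorithm 1.** Input: a Tanner graph and an admissible $j$.
>
> 1. For each $H\in\mathcal H$, set $W=V$ and perform Steps 2–4.
> 2. Compute $\mathcal F_0(x),\dots,\mathcal F_j(x)$ for all $x\in W$ by Rules 0–2.
> 3. Delete from $W$ every $x$ with $\emptyset\notin\mathcal F_j(x)$.
> 4. If a node was deleted, return to Step 2. Otherwise set $W_H=W$.
> 5. Output $W^{(j)}=\bigcup_{H\in\mathcal H}W_H$.

**Theorem 1 (A Narrowing Search Beyond Logarithmic Size).** Let $j$ be admissible, let $\delta=2^{-j}$, and let
$$t(j)=\frac{\log n}{64\,(\log\Delta)\,\delta\log^2(1/\delta)}.$$
Algorithm 1 is deterministic and runs in polynomial time, with an exponent depending only on $\Delta$. Moreover:

(a) $W^{(j)}$ contains every stopping set of size at most $t(j)$.

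(b) Every $x\in W^{(j)}$ lies in a stopping set of size at most $n^{1-\delta}$, which can be constructed in deterministic polynomial time.

The running time follows from (3), (4), and the fact that Step 2 is performed at most $n+1$ times for each $H$.

*Proof of Theorem 1(b):* Fix $H$ with $x\in W_H$, and consider the last execution of Step 2, in which $W=W_H$. It records $n^{O(1)}$ spread families. By Lemma 1(b) and (1), some $Y\subseteq W$ contains a member of each and satisfies
$$|Y|=O(\ell^2n/\theta^4)\le n/\theta^3.$$
Put $F=(H\cap W)\cup Y$.

We claim that for every $y\in W$ and $D\in\mathcal F_i(y)$, some set $P\ni y$ with $|P|\le mk^i$ is closed given $D\cup F$. Rule 0 gives the case $i=0$.

Suppose $D$ was added at level $i$ by a state $(X,D)$. For each $z\in X$, the set $Y$ contains a member of the recorded family. Hence some $D_z\in\mathcal F_{i-1}(z)$ lies in $X\cup D\cup Y$. By induction, some $P_z\ni z$ of size at most $mk^{i-1}$ is closed given $D_z\cup F$. The union of these sets contains $X$, and so contains $y$. By Observation 1 it is closed given $D\cup F$. Since $|X|\le k$, the claim follows.

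Every $y\in W$ has $\emptyset\in\mathcal F_j(y)$. It therefore lies in a set $P_y$ of size at most $\theta$ that is closed given $F$. The union of the $P_y$ over $y\in F\cup\{x\}$ contains $F$, so it is a stopping set. It contains $x$, and its size is at most
$$(2n/\theta^3+1)\theta\le n/\theta\le n^{1-\delta}.$$
All the choices above can be read from $Y$ and the recorded data. ∎

### E. Why Small Stopping Sets Survive

We use the following form of region growing.

**Lemma 2.** Every graph with $M\ge w$ vertices has a set $B$ of at most $w$ vertices whose removal leaves components of radius at most $4Mj/w$.

*Proof:* Choose a vertex of the remaining graph, and let $V_R$ be its ball of radius $R$ in that graph. Take the least $R$ with
$$|V_{R+1}\setminus V_R|\le(w/M)|V_R|.$$
Put $V_{R+1}\setminus V_R$ into $B$, remove $V_{R+1}$, and repeat until nothing remains. The sets $V_R$ are the components left by $B$. They are disjoint, so $|B|\le w$.

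Before the stopping condition is met, each step adds a vertex and multiplies the ball size by more than $1+w/M$. After $\lceil M/w\rceil$ steps the size exceeds $M/w$, and it then at least doubles every $\lceil M/w\rceil$ steps. Consequently
$$R\le\lceil M/w\rceil(1+\lceil\log w\rceil)\le4Mj/w. \qquad ∎$$

*Proof of Theorem 1(a):* By Observation 2, it suffices to treat a connected stopping set $S$ with
$$|S|\le t(j)\le \frac{\ell w}{32j\log\Delta}. \tag{5}$$

*Decomposition.* We build a tree of connected *pieces* with root $S$. A piece is a leaf if it has at most $m$ nodes or has been marked *heavy*. To any other piece $C$, apply Lemma 2 and call the separator $B_C$. The children of $C$ are the components of $C\setminus B_C$. A child is marked heavy if it has more than $|C|/2$ nodes.

Since $|S|\le m2^j$, the tree has depth at most $j$. Let $T_C$ be the union of the separators of the proper ancestors of $C$. Then
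$$T_C\cap C=\emptyset,\qquad |T_C|\le wj\le2^j,\qquad N(C)\cap S\subseteq T_C. \tag{6}$$

*Choice of $H$.* The heavy pieces are disjoint, and each has more than $m/2$ nodes. By (5) there are at most $w$ of them. A heavy piece $C$ has radius at most $8|C|j/w$, so their radii sum to at most $\ell/(4\log\Delta)$. Choosing these radii and the blocks containing their centers gives an $H\in\mathcal H$ that contains every heavy piece.

*Survival.* Fix this $H$, and suppose $S\subseteq W$ at the start of Step 2. We claim that, for every piece $C$ of depth $e$ and every $x\in C$,
$$\mathcal F_{j-e}(x)\ \text{contains a subset of } T_C. \tag{7}$$

If $|C|\le m$, use Rule 0 with $P=C$ and $D=N(C)\cap S$. If $C$ is heavy, use $P=\{x\}$ and $D=(N(\{x\})\cap S)\setminus C$. This is allowed because $C\subseteq H\cap W$. In both cases Observation 2 and (6) give (7).

Now let $C$ be any other piece, and assume (7) for its children. Set $i=j-e$ and
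$$X^*=\{x\}\cup B_C\cup(N(B_C)\cap C).$$
Then $|X^*\cup T_C|\le1+(\Delta+1)w+2^j\le k$. Every $y\in X^*$ has a member $D_y\in\mathcal F_{i-1}(y)$ contained in $X^*\cup T_C$:

- For $y\in B_C$, take $D_y=N(\{y\})\cap S$ from Rule 0.
- For $y$ in a child $C'$, use (7) and $T_{C'}=T_C\cup B_C$.

Follow Rule 2 while maintaining $X\subseteq X^*$ and $D\subseteq T_C$. If the rule chooses a cover belonging to $y\in X$, then some listed $K$ is contained in $D_y\setminus(X\cup D)$. The child that adds $K\cap X^*$ to $X$ and $K\cap T_C$ to $D$ preserves both inclusions and has at most $k$ nodes. The states grow strictly, so this path ends at a state that adds a subset of $T_C$ to $\mathcal F_i(x)$. This proves (7).

At the root, $T_S=\emptyset$. Step 3 therefore never deletes a node of $S$, and $S\subseteq W_H$. ∎

## IV. Performance Guarantees

### A. The Certified Order

Run Algorithm 1 for all admissible $j$. Let $t_x$ be the largest $t(j)$ for which $x\notin W^{(j)}$, or $0$ if there is none. This computation needs no knowledge of the stopping distance.

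**Corollary 1.** For every Tanner graph with the given degree bounds, $s_x>t_x$ for all $x$. Along any sequence of such graphs:

(a) if $s\ge n^{1-o(1)}$, then $\min_x t_x/\log n\to\infty$;

(b) if $s>n2^{-(\log\log n)^2}$, and in particular if $s=\Omega(n)$, then
$$\min_xt_x=\Omega\big(\log^2n/(\log\log n)^4\big).$$

*Proof:* Theorem 1(a) gives $s_x>t_x$. By Theorem 1(b), $W^{(j)}$ is empty whenever $s>n^{1-2^{-j}}$. For (a), let $j$ tend to infinity sufficiently slowly. For (b), take the largest admissible $j$. ∎

**Corollary 2.** For bounded degrees, a minimum nonempty stopping set can be approximated within $O(n(\log\log n)^4/\log^2n)$ in deterministic polynomial time.

*Proof:* Take the largest admissible $j$. If $W^{(j)}\ne\emptyset$, Theorem 1(b) gives a nonempty stopping set of size at most $n2^{-(\log\log n)^2}$, which is within the stated ratio. Otherwise $s>t(j)$. The maximal stopping set, found by iterative decoding, is then within a factor $n/t(j)$ whenever a nonempty stopping set exists. ∎

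### B. From the Order to the BER and FER

For $(d_v,d_c)$-regular codes, let $\epsilon_{\rm BP}$ be the supremum of the $\epsilon$ for which the density evolution recursion [17]
$$z_0=\epsilon,\qquad z_{i+1}=\epsilon\big(1-(1-z_i)^{d_c-1}\big)^{d_v-1}$$
tends to zero. If the Tanner graph has girth greater than $4T$, a bit is still erased after $T$ iterations with probability at most $z_T$.

**Theorem 2.** Fix $d_v,d_c$, and $\epsilon>0$, and assume one of the following.

(i) $\epsilon<1/(d_c-1)$.

(ii) The graph is regular with $3\le d_v<d_c$, $\epsilon<\epsilon_{\rm BP}$, and the girth is at least a suitable constant $g_0(d_v,d_c,\epsilon)$.

There is a constant $c=c(d_v,d_c,\epsilon)>0$ such that
$$p_x(\epsilon)\le \mathrm{UB}_x:=2^{-ct_x},\qquad p(\epsilon)\le\sum_x\mathrm{UB}_x.$$
These bounds are $n^{-\omega(1)}$ if $s\ge n^{1-o(1)}$. They are $\exp(-\Omega(\log^2n/(\log\log n)^4))$ if $s=\Omega(n)$.

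*Proof:* If decoding fails on $x$, then $x$ lies in a connected erased stopping set $S$ with $|S|>t_x$.

(i) Start from $\{x\}$. While the current set has at most $t_x$ nodes, it is not a stopping set. Take the first check that meets it exactly once, and add another neighbor of that check from $S$. There are at most $d_c-1$ possibilities at each step. Hence
$$p_x(\epsilon)\le(d_c-1)^{\lfloor t_x\rfloor}\epsilon^{\lfloor t_x\rfloor+1}\le((d_c-1)\epsilon)^{t_x}.$$

(ii) We count well-separated nodes, in the manner of [18]. Since $z_i\to0$ and $z_{i+1}\le((d_c-1)z_i)^2$, the sequence decays doubly exponentially. Choose $T$ with $4\Delta^{8T+2}z_T\le1/2$, and take $g_0>4T$.

Choose a maximal subset of $S$ that contains $x$ and has pairwise distances greater than $2T$. It has at least $u=\lceil t_x/(2\Delta^{2T})\rceil$ nodes, and it is connected by steps of length at most $4T+1$. If $u=0$ there is nothing to prove. Otherwise it contains a set of exactly $u$ nodes through $x$ that is connected in the same sense. There are at most $(2\Delta^{4T+1})^{2u}$ such sets.

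The first $T$ iterations at these $u$ nodes depend on disjoint sets of channel outputs. Therefore
$$p_x(\epsilon)\le(4\Delta^{8T+2}z_T)^u\le2^{-u}.$$
The remaining statements follow from the union bound and Corollary 1. ∎

## V. The Limit of Efficient Certification

The *randomized exponential time hypothesis* (rETH) states that, for some $\beta>0$, 3-SAT on $\nu$ variables has no bounded-error randomized algorithm with running time $O(2^{\beta\nu})$. By sparsification [19] and the standard reduction to Clique [20], it implies the following.

> There is no exponent $a$ such that, for every fixed $\kappa$, a bounded-error randomized algorithm detects a $\kappa$-clique in a $Q$-vertex graph in time $O(Q^a)$.

This is the only consequence of rETH that we use.

**Theorem 3.** Assume rETH. Fix $3\le d_v<d_c$, $0<\epsilon<\epsilon_{\rm BP}$, $0<\delta<1$, a girth bound $g$, and an exponent $a$. There is a constant $b$ such that no bounded-error randomized algorithm with running time $O(n^a)$ distinguishes the following two kinds of $(d_v,d_c)$-regular Tanner graphs of girth at least $g$:

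(A) $s\le b\log n$;

(B) $s>n^{1-\delta}$ and $p(\epsilon)\le\exp(-n^{1-\delta})$.

**Corollary 3.** Under the same assumptions, suppose a deterministic polynomial-time algorithm outputs a number $\mathrm{UB}\ge p(\epsilon)$ on every such regular graph. Then there is a constant $b'$ such that $\mathrm{UB}\ge n^{-b'}$ on infinitely many graphs of kind (B).

*Proof:* Take $b$ from Theorem 3 for a sufficiently large exponent, and an integer $b'\ge b\log(1/\epsilon)$. In case (A), $\mathrm{UB}\ge\epsilon^s\ge n^{-b'}$. If the conclusion failed, comparing $\mathrm{UB}$ with $n^{-b'}$ would distinguish the two kinds for all large $n$. ∎

We now prove Theorem 3. Fix $\kappa\ge2$ and a graph $G$ with $Q$ vertices. By adding isolated vertices, we may assume that $Q$ is a sufficiently large prime. Implied constant factors may depend on $\kappa$ and on the parameters of the theorem. The exponent of $Q$ in the running time will not depend on $\kappa$.

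A *network* is a directed graph whose nodes are labeled AND or OR. Its size is its number of nodes and arcs. A set of nodes is *stable* if it contains all successors of each of its AND nodes, and at least one successor of each of its OR nodes.

A monotone circuit is a network whose arcs point from gates to their arguments. Its inputs and the constant $1$ are AND nodes without successors. The constant $0$ is an OR node without successors.

### A. A Test for Short Lists

**Lemma 3.** For each fixed $d\ge1$, one can construct a monotone circuit of size $O(Q^5)$, with an input $y_z$ for each vertex $z$ of $G$, that has the following properties.

(a) For every $\kappa$-clique, some stable set of $O(1)$ nodes contains the output and uses only inputs from that clique.

(b) If $G$ has no $\kappa$-clique, every stable set containing the output contains more than $d$ inputs.

*Proof:* Identify the vertices with $\mathbb F_Q$. Let $\mathcal L\subseteq\mathbb F_Q^\kappa$ consist of the unit vectors $e_1,\dots,e_\kappa$ and the vectors $(1,\zeta,\dots,\zeta^{\kappa-1})$ for $\kappa d^{2\kappa}$ distinct values of $\zeta$. For $h\in\mathcal L$ and a sequence $\mathbf z=(z_1,\dots,z_i)$, write $h(\mathbf z)=\sum_{r\le i}h_rz_r$.

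Two distinct sequences of the same length collide for at most $\kappa-1$ values of $\zeta$. Thus any set of at most $d^\kappa$ sequences of one length is mapped injectively by some member of $\mathcal L$.

For $h,h'\in\mathcal L$ and $u,u'\in\mathbb F_Q$, let $X_0(h,h',u,u')$ be the constant $\mathbf 1\{u=u'=0\}$. For $1\le i\le\kappa$, define
$$
\begin{aligned}
X_i(h,h',u,u')=\bigwedge_{f\in\mathcal L}\ \bigvee_{\tau,z\in\mathbb F_Q}\Big[\,&y_z\wedge X_{i-1}(f,h,\tau,u-h_iz)\\
&\wedge X_{i-1}(f,h',\tau,u'-h'_iz)\\
&\wedge\bigwedge_{r<i}\ \bigvee_{z'\sim z}X_{i-1}(f,e_r,\tau,z')\Big],
\end{aligned}
$$
where $\sim$ is adjacency in $G$. The output is $\bigvee_uX_\kappa(e_1,e_1,u,u)$. The size is $O(Q^5)$.

For (a), order the clique. For all $i,h,h'$, take the gate $X_i$ whose values $u,u'$ are those of the length-$i$ prefix. At each OR, take the choice dictated by the clique. This uses $O(1)$ nodes.

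For (b), suppose a stable set has at most $d$ inputs, and set exactly these inputs to $1$. Every gate in the stable set is then true. Let $\mathcal P_i$ be the set of length-$i$ sequences of pairwise adjacent vertices whose inputs are $1$. We show by induction that a true gate $X_i(h,h',u,u')$ implies that some $\mathbf z\in\mathcal P_i$ has $h(\mathbf z)=u$ and $h'(\mathbf z)=u'$.

The case $i=0$ is immediate. For the step, choose $f$ injective on $\mathcal P_{i-1}$ and a true bracket for that $f$. By induction, all its true gates $X_{i-1}$ describe the same sequence, namely the one with $f$-value $\tau$. Appending $z$ gives the required member of $\mathcal P_i$. A true output therefore implies a $\kappa$-clique. ∎

### B. From a Constant Gap to a Near-Linear Gap

**Lemma 4.** Let $0<\alpha<1/2$. A randomized algorithm constructs, in time polynomial in its output size, a network of size $N$ with $Q\le N\le Q^{10/\alpha+9}$ and the following properties.

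(a) If $G$ has a $\kappa$-clique, there is a nonempty stable set of $O(1)$ nodes.

(b) Otherwise, with probability $1-o(1)$, every nonempty stable set has at least $N^{1-2\alpha}$ nodes.

*Proof:* Put $\sigma=\lfloor Q^{1/(4\kappa^2)}\rfloor$ and $d=30\kappa^2$. For large $Q$ we have $\sigma\ge\kappa^2$ and $\sigma^{5\kappa^2}\ge Q$.

Color the edges of $G$ independently and uniformly with $\sigma^4$ colors. A *palette* is a set of $\kappa^2$ colors. There are at most $Q$ palettes. Let $G_\Pi$ be the subgraph of edges colored from the palette $\Pi$. A given set of $u\le\sigma$ vertices spans at least $du/2$ edges of $G_\Pi$ with probability at most
$$(u^2\kappa^2/\sigma^4)^{du/2}\le\sigma^{-du/2}\le Q^{-3u}.$$
By the union bound, with probability $1-O(1/Q)$,
$$\text{every nonempty subgraph of any } G_\Pi \text{ with minimum degree at least } d \text{ has more than } \sigma \text{ vertices.} \tag{8}$$

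Create $\sigma$ AND nodes, called *ports*. Assign to each vertex of $G$ a list of $J=\lceil10\kappa^2/\alpha\rceil$ independent uniform ports. Except with probability at most $Q^\sigma2^\sigma\sigma^{-\alpha J\sigma}=o(1)$,
$$\text{any } \sigma \text{ vertices are assigned at least } \sigma^{1-\alpha} \text{ distinct ports.} \tag{9}$$

Build a *module* as follows. For each palette $\Pi$ and vertex $v$, create an AND node $(\Pi,v)$. Its successors are the ports assigned to $v$ and the output of a private copy of the circuit in Lemma 3. In that copy, replace $y_z$ by the node $(\Pi,z)$ if $z=v$ or $zv\in G_\Pi$, and by $0$ otherwise. The root of the module is an OR of all the nodes $(\Pi,v)$. The module has size $O(Q^7)$.

If $G$ has a $\kappa$-clique, its edges lie in one $G_\Pi$. Its nodes $(\Pi,v)$, their ports, the sets from Lemma 3(a), and the root form a stable set of $O(1)$ nodes.

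Suppose $G$ has no $\kappa$-clique, and take a stable set containing the root. For some $\Pi$, it contains a node $(\Pi,v)$. By Lemma 3(b), the vertices $v$ with $(\Pi,v)$ in the set induce minimum degree at least $d$ in $G_\Pi$. By (8) and (9), the stable set contains at least $\sigma^{1-\alpha}$ ports.

Arrange identical modules in a complete $\sigma$-ary tree with $L=\lceil40\kappa^2/\alpha\rceil$ levels. Each port above the last level points to the root of its own child module. Finally, add an arc from every AND node to the top root. The OR nodes span no directed cycle, so every nonempty stable set contains an AND node, and hence the top root.

Since $Q^8\le\sigma^{\alpha L}$, the size satisfies
$$N\le\sigma^LQ^8\le\min\{\sigma^{L(1+\alpha)},\,Q^{10/\alpha+9}\}.$$
If there is a clique, using its stable set at each level gives $O(1)$ nodes, because $L$ is constant. Otherwise every nonempty stable set has at least $\sigma^{L(1-\alpha)}\ge N^{1-2\alpha}$ ports in the last level. ∎

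### C. Realization by a Regular Code

*Proof of Theorem 3:* Apply Lemma 4 with $\alpha=\delta/3$, and put $\mu=\lceil N^{1-2\alpha}\rceil$. We may increase $g$, and we assume $g\ge6$.

*Step 1: Bounded degrees.* Subdivide every arc by an AND node. Replace the fan-out of each original node by a balanced binary tree of its own type. Replace its fan-in by a balanced binary tree of AND nodes directed toward it. The new network has $\Theta(N)$ nodes, with in- and out-degrees at most two. Each successor of an OR node is a new node of in-degree one.

The original nodes in any nonempty stable set form a nonempty stable set of the old network. Thus the lower bound $\mu$ is preserved. In the clique case, replace every arc within the set of Lemma 4(a) by its path. The result is a stable set $U$ of $O(\log N)$ nodes. Whenever $U$ contains a successor of an OR node, it also contains that OR node.

*Step 2: Clusters.* Fix a connected $d_v$-regular graph of girth at least $g$ with $C_0$ vertices. Such graphs exist with arbitrarily large $C_0$ [21]. Take $C_0$ large enough that $16\epsilon^{C_0}\le e^{-1}$, and that there are four edges outside a spanning tree at pairwise distance at least $g$. Delete these four edges.

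Regard the vertices as variable nodes and the remaining edges as checks of degree two. The result is a *cluster* with eight free sockets. It is connected, so a stopping set contains all of it or none of it.

Use one cluster for each network node, and add the following checks.

- For an OR node, one check joins one socket of its cluster and one socket of each successor's cluster.
- For each arc leaving an AND node, one check joins one socket of its cluster and two sockets of the successor's cluster.
- Each cluster has at least two sockets left. Partition them into checks of degree two or three.

The clusters in a stopping set correspond to a stable set. Conversely, the clusters of $U$ form a stopping set, by the last property in Step 1.

Take $d_c$ disjoint copies of this graph, and call their union the *inner graph*. Its variable degrees are $d_v$, and its check degrees are at most three. Raising all check degrees to $d_c$ requires $d_cM$ more edges, for an integer $M=\Theta(N)$. Its girth is at least $g$, because any cycle that uses a socket must travel between two sockets within a cluster.

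In case (b) of Lemma 4, each weakly connected component of a nonempty stable set is stable, and so has at least $\mu$ nodes. The underlying graph has degree at most four. The probability that a nonempty stopping set of the inner graph is erased is therefore at most
$$O(N)(16\epsilon^{C_0})^\mu\le O(N)e^{-\mu}. \tag{10}$$

*Step 3: A host code.* Sample a $(d_v,d_c)$-regular graph with $n_0=C_1d_cM$ variable nodes from the configuration model, where $C_1$ is a large constant. It has girth at least $g$ with probability bounded away from zero, since the short cycle counts are asymptotically independent Poisson variables [17], [22]. Thus $n_0$ trials yield such a graph with probability $1-o(1)$.

Expose the edges of a set of $u\le n_0/(2d_c)$ variable nodes. Each edge meets a previously reached check with probability at most $2d_cu/n_0$. The probability that some $u$-set has at most $(d_v-1.1)u$ neighboring checks is at most
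$$(en_0/u)^u\,2^{d_vu}\,(2d_cu/n_0)^{1.1u}.$$
For a small $\gamma=\gamma(d_v,d_c)>0$, these terms sum to $o(1)$ over $1\le u\le\gamma n_0$. So with probability $1-o(1)$, also after conditioning on the girth, every such set has more than $(d_v-2.2)u\ge0.8u$ checks that meet it exactly once.

Choose $T$ with $z_T\le\gamma/4$. This choice does not depend on $g$, so we may assume $g>4T$. For large $C_1$, we can greedily choose $M$ host checks at pairwise Tanner distance greater than $g+2$. We also take $C_1$ large enough that at most $\gamma n_0/4$ variables lie within Tanner distance $2T$ of them. Delete these checks, and call their $d_cM$ neighbors *freed*.

This trimmed host has no nonempty stopping set $S$ with $|S|\le\gamma n_0$. To see this, let $f$ be the number of freed variables in such an $S$. No remaining check contains two freed variables. Each of the $(d_v-1)f$ remaining checks at these variables must therefore contain a non-freed member of $S$. Hence
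$$(d_v-1)f\le d_v(|S|-f),\qquad\text{so}\qquad f\le0.6|S|.$$
In the original host, only deleted checks can meet $S$ exactly once, and at most $f$ of them meet $S$. This contradicts the lower bound $0.8|S|$.

After $T$ iterations on the trimmed host, the expected number of erased bits is at most $\gamma n_0/2$. Changing one channel output changes that number by $O(1)$. By the bounded differences inequality, the number exceeds $\gamma n_0$ with probability $e^{-\Omega(n_0)}$. If it does not, the final stopping set is empty. The FER of the trimmed host is thus $e^{-\Omega(n_0)}$.

*Step 4: Joining the graphs.* Use one edge from each freed variable to raise the inner check degrees to $d_c$. The resulting Tanner graph is regular and has length $n=\Theta(N)$. A cycle that uses a new edge contains a host path between two freed variables, of length at least $g-2$. The girth is therefore at least $g$.

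Every stopping set of the inner graph remains a stopping set. In the clique case this gives (A), with a constant $b=b(\kappa)$.

Conversely, the host part of any stopping set is a stopping set of the trimmed host. If that part is empty, the whole set is a stopping set of the inner graph. When there is no clique, Step 3 and (10) give, with probability $1-o(1)$,
$$s\ge\min\{\mu,\gamma n_0\},\qquad p(\epsilon)\le O(N)e^{-\mu}+e^{-\Omega(n_0)}.$$
Since $\mu=\Omega(n^{1-2\delta/3})$, this is (B) for large $Q$.

Suppose the theorem failed for some exponent $a$. Then every $b$ would have a distinguishing algorithm with running time $O(n^a)$. As $n=O(Q^{30/\delta+9})$, the reduction would detect $\kappa$-cliques in polynomial time with an exponent independent of $\kappa$. This contradicts rETH. ∎

## VI. Conclusion & Future Directions

Every bounded-degree LDPC code with stopping distance $n^{1-o(1)}$ admits a polynomial-time certificate of superlogarithmic error floor order. For linear stopping distance the certified order is $(\log n)^{2-o(1)}$. Under rETH, no fixed exponent below one can replace $1-o(1)$, even for regular codes of large constant girth.

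The guarantees are asymptotic. The running time of Algorithm 1 is a polynomial of large degree, and we claim no advantage at the block lengths studied in [1]. The certified order also remains far below the true order of a code with linear stopping distance. We do not know whether $(\log n)^{2-o(1)}$ is the most that polynomial time can guarantee for all such codes. A further question is whether shared boundaries can be used to exclude the error patterns of Gallager's decoders on binary symmetric channels.
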